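# Simulating Intra-Horizon Risk on a Grid: Worst-Case Errors over Lévy Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Kou compute intra-horizon value-at-risk by sorting the worst losses of Lévy paths simulated on a grid. Their estimated relative error does not account for breaches that occur between grid points. We bound the fraction of breaches that a grid misses, without conditions on moments, densities or jump activity. Suppose that the probability of a nonnegative loss at the horizon is bounded below, and that the tail level $p$ is small. With $m$ equally spaced points, the worst-case fraction has exact order $\min\{1,\sqrt{\log(1/p)/m}\}$. For each small $p$ we construct a symmetric jump diffusion in which every deterministic grid, even one designed for that model, misses a fraction of order at least $\min\{1,\sqrt{\log\log(1/p)/m}\}$. An explicit grid attains this order when the probability of a nonnegative loss is bounded below at all times up to the horizon. The upper bounds follow from two inequalities with absolute constants that hold for every Lévy process.

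*Key words:* intra-horizon risk, relative errors, discrete monitoring, Lévy processes, lower bounds.

## 1. Introduction

Intra-horizon value-at-risk (VaR-I) is a quantile of the worst loss suffered during a holding period; see Bakshi and Panayotov (2010). Jiang and Kou (Section 5) compute it by sorted Monte Carlo. They generate paths of 4000 points, record the worst loss on each, and take an order statistic. The number of paths is chosen from their expansion of the relative error. One attraction of the method is that the same program serves for any model whose increments can be simulated.

Their relative error is a standard deviation divided by a mean, so it does not detect the bias caused by the grid. This leaves two questions. How large can the bias be when the model is unrestricted? How far can it be reduced by placing the grid points differently? This paper answers both, up to constant factors, for wide classes of Lévy models.

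### 1.1. Model Settings and Contribution

The loss $Y$ is a Lévy process on $[0,1]$. We use two settings, each with a parameter $\rho\in(0,1/2]$. Assumption A is that $P(Y_1\ge0)\ge\rho$. Assumption B is that $P(Y_t\ge0)\ge\rho$ for all $t\le1$. Appendix A relates them to the models used by Jiang and Kou.

We measure the bias by the *level error*: the conditional probability that the grid shows no breach of the true VaR-I, given that a breach occurs.

There are four contributions. The statements that involve $p$ assume $p\le\min\{\rho/4,1/25\}$.

1. For every Lévy process, we bound the probability of a missed crossing in a time window, with absolute constants (Theorem 1). It follows that $m$ equally spaced points miss a crossing with probability $O(m^{-1/2})$, for every Lévy process and every positive barrier.
2. Under Assumption A, the worst-case level error of the equally spaced grid has exact order $\min\{1,\sqrt{\log(1/p)/m}\}$ (Theorem 2).
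3. No deterministic grid has a worst-case level error of smaller order than $\min\{1,\sqrt{\log\log(1/p)/m}\}$, even if it may depend on the model. A graded grid attains this order under Assumption B. Under Assumption A it is within a factor $\sqrt{\log\log(1/p)}$ of this order (Theorem 3).
4. We determine when the bias is uniformly negligible against the sampling error of $n$ paths, as $np\to\infty$. The condition is $m\gg np\log(1/p)$ for equal spacing under Assumption A, and $m\gg np\log\log(1/p)$ for the best grid under Assumption B (Theorem 4).

### 1.2. Literature Review

Most results on missed crossings fix the process and the barrier and let $m\to\infty$. Broadie, Glasserman and Kou (1997) give the leading term for Brownian motion, and Dia and Lamberton (2011) treat jump diffusions. The most general results known to us are those of Bisewski and Ivanovs (2020). They obtain exact asymptotics for processes with a small-time stable limit of index greater than one. Under regularity conditions they also obtain bounds for other processes, with an arbitrarily small loss in the exponent. For a given process these results can be more precise than ours, but their constants depend on the process and the barrier.

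Dependence on the tail level was studied by Bisewski, Crommelin and Mandjes (2018). For Brownian motion they show that, to keep a given relative bias, an equally spaced grid must grow with the square of the barrier. They also show that a barrier-dependent grid can have bounded size. Theorem 2 shows that no Lévy model satisfying Assumption A is worse in order than Brownian motion on an equally spaced grid. Theorem 3 shows that bounded grid size cannot be achieved uniformly over symmetric jump diffusions.

**Table 1. Some results on missed crossings**

| | Processes | Uniform in the level | Uniform in the model |
|---|---|---|---|
| Broadie et al. (1997) | Brownian motion with drift | no | no |
| Dia and Lamberton (2011) | jump diffusions | no | no |
| Bisewski et al. (2018) | Brownian motion | yes | no |
| Bisewski and Ivanovs (2020) | Lévy, with regularity conditions | no | no |
| Theorem 1 | all Lévy, window away from time 0 | yes | yes |
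| Theorems 2 and 3 | Lévy, under Assumption A or B | yes | yes |

Our lower bounds concern the maximum over a grid that is chosen without looking at the path. They do not apply to continuity corrections, to adaptive refinement, or to the stick-breaking algorithm of González Cázares, Mijatović and Uribe Bravo (2022), which converges geometrically.

Section 2 presents the general inequalities and treats equal spacing. Section 3 treats arbitrary grids, and Section 4 compares the bias with the sampling error. The assumptions and two counterexamples are in the appendices. The theorems are proved in the E-Companion.

## 2. Analysis of Discretization Errors

Let $Y$ be a real Lévy process with right-continuous paths and $Y_0=0$. In the notation of Jiang and Kou, $Y=-X$. For a set $D$ of times, write $M(D)=\sup_{t\in D}Y_t$. We abbreviate $M[a,b]=M([a,b])$ and $M=M[0,1]$. A number $x\ge0$ is a *VaR-I at level $p$* if
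$$P(M>x)=p .$$

A *grid of size $m$* is a set $G\subset[0,1]$ consisting of $0$ and at most $m$ other points. Its level error is
$$\mathrm{LE}(G)=\frac{P(M(G)\le x<M)}{p}=1-\frac{P(M(G)>x)}{p}.$$

The letters $c$ and $C$ denote positive absolute constants, and $C_\rho$ depends only on $\rho$. Their values may change from line to line. We put
$$I(u)=u\sqrt{2\log(e/u)},\qquad I(0)=0 .$$
This function is increasing on $[0,1]$.

### 2.1. Inequalities for All Lévy Processes

**THEOREM 1.** *Let $Y$ be any Lévy process and let $x\in\mathbb R$. Let $0<a<b$, suppose that $b-a$ is a multiple of $\delta>0$, and put $\Gamma=\{a,a+\delta,\dots,b\}$.*

*(1) We have*
$$P\big(M(\Gamma)\le x<M[a,b]\big)\le 10\sqrt{\delta/a}\;I\big(P(M[a,b]>x)\big).$$

*(2) If $a$ is also a multiple of $\delta$ and $q=P(Y_a\ge0)>0$, then*
$$P\big(M(\Gamma)\le x<M[a,b]\big)\le 50\sqrt{(\delta/a)\log(e/q)}\;P\big(M[a,a+b]>x\big).$$

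*Proof.* See E-Companion EC.1. □

The proof has three steps. First, when the spacing is halved, a newly detected crossing consists of isolated exceedances of a random walk. Second, a rearrangement of the steps bounds the probability of this event by the probability that resampling one step changes the outcome. Third, all steps before time $a$ have the same influence on the outcome, and their total influence is at most of the order of the square root of their number.

The rearrangement is in the tradition of the combinatorial proofs of Sparre Andersen's identity (Feller 1971, Section XII.8). The influence bound for part (1) is the level-one inequality for Boolean functions (O'Donnell 2014, Section 5.4). Obtaining anti-concentration from monotonicity goes back to Erdős (1945). Part (2) removes the logarithm of the crossing probability by looking further ahead in time, in analogy with the gradient estimate of Li and Yau (1986).

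### 2.2. Equally Spaced Grids

Let $U_m=\{0,1/m,\dots,1\}$.

**THEOREM 2.** *(1) For every Lévy process and every $x>0$,*
$$P(M(U_m)\le x<M)=O(m^{-1/2}).$$

*(2) Under Assumption A, if $x$ is a VaR-I at level $0<p\le\rho/4$, then for all $m\ge1$,*
$$\mathrm{LE}(U_m)\le C\sqrt{\frac{\log(1/p)}{\rho\,m}} .$$

*(3) For standard Brownian motion, $0<p\le1/25$ and all $m\ge1$,*
$$\mathrm{LE}(U_m)\ge c\min\Big\{1,\sqrt{\frac{\log(1/p)}{m}}\Big\}.$$

*Proof.* See E-Companion EC.2. □

Part (3) is a version of the known Brownian results that is uniform in $p$ and $m$. It is included to show that part (2) is sharp in these two variables. Appendix B shows that neither $x>0$ in part (1) nor Assumption A in part (2) can be dropped.

## 3. Sorted Monte Carlo with Other Grids

A Brownian path that breaches a high barrier usually does so just before the horizon, so it pays to concentrate the grid there. A breach caused by one large jump can occur at any time. The following grid gives equal attention to all time scales between these two cases. It depends only on $p$ and $m$.

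**Construction of the graded grid $G_{p,m}$**

I. Set $r=\lceil\log_2\log(1/p)\rceil$. If $m<2(r+1)$, return $U_m$.

II. Form the blocks $D_i=[1-2^{1-i},\,1-2^{-i}]$ for $1\le i\le r$, and $D_{r+1}=[1-2^{-r},1]$.

III. Let $k$ be the largest power of two with $(r+1)k\le m$. Divide each block into $k$ equal cells, and return the endpoints of the cells.

**THEOREM 3.** *Let $0<p\le1/25$.*

*(1) (Lower bound) There is a process $Y$ depending on $p$, equal to a standard Brownian motion plus an independent symmetric compound Poisson process (possibly zero), and a VaR-I $x$ at level $p$, such that for every $m\ge1$ and every grid $G$ of size $m$,*
$$\mathrm{LE}(G)\ge c\min\Big\{1,\sqrt{\frac{\log\log(1/p)}{m}}\Big\}.$$

*(2) (Upper bound) Let $Y$ be a Lévy process with a VaR-I $x$ at level $p$, and suppose also that $p\le\rho/4$. For all $m\ge1$,*
$$\mathrm{LE}(G_{p,m})\le
\begin{cases}
C_\rho\sqrt{\log\log(1/p)/m} & \text{under Assumption B},\\[2pt]
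C_\rho\,\log\log(1/p)/\sqrt m & \text{under Assumption A}.
\end{cases}$$

*Proof.* See E-Companion EC.3. □

The process in part (1) is symmetric, so it satisfies both assumptions. The two parts therefore give the exact worst-case order under Assumption B. Under that assumption, knowing the model does not improve the worst-case order.

In the construction, a rare jump brings the loss to a distance $2^i$ below the barrier, and the diffusion covers the remaining distance. The diffusion then tends to cross at about $4^{-i}$ before the horizon. The jump rates are chosen so that about $\log\log(1/p)$ values of $i$ contribute comparably to the risk, and a grid has to divide its points among them.

## 4. Application: Comparison of Discretization and Sampling Errors

The sorted Monte Carlo estimate $V_n$ of VaR-I is the $\lceil np\rceil$-th largest of $n$ independent copies of $M(G)$. Suppose that $M(G)$ has density $f$ and upper $p$-quantile $x_G$. Theorem 1 of Jiang and Kou gives the leading term $\sqrt{p(1-p)/n}\,/f(x_G)$ for the standard deviation of $V_n$. The bias is $x-x_G=p\,\mathrm{LE}(G)/\bar f$, where $\bar f$ is the average of $f$ over $[x_G,x]$. The natural quantity for comparing the two is thus $\mathrm{LE}(G)\sqrt{np}$.

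For illustration, take Brownian motion with $p=0.01$, $m=4000$ and $n=50000$. The approximation of Broadie et al. (1997) gives $\mathrm{LE}(U_m)\approx0.026$, which is a bias of about $0.6$ standard deviations.

The next result makes the comparison without assuming a density. When the bias is negligible, $V_n$ falls below the true VaR-I about half of the time.

**THEOREM 4.** *Fix $\rho\in(0,1/2]$. Let $p\le\min\{\rho/4,1/25\}$ and $m\ge1$ depend on $n$, with $np\to\infty$. The suprema below are over all Lévy processes that satisfy the stated assumption and have a VaR-I $x$ at level $p$.*

*(1) (Equal spacing, Assumption A) We have $\sup P(V_n\le x)\to1/2$ if and only if*
$$\frac{m}{np\log(1/p)}\to\infty .$$
*If this ratio tends to zero, the supremum tends to one.*

*(2) (Arbitrary grids, Assumption B) There are grids of size $m$ with $\sup P(V_n\le x)\to1/2$ if and only if*
$$\frac{m}{np\log\log(1/p)}\to\infty .$$
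*If this ratio tends to zero, the supremum tends to one for every sequence of grids of size $m$.*

*Proof.* See E-Companion EC.3. □

The same bounds determine the sample generation cost. Suppose that both $(np)^{-1/2}$ and the worst-case level error under Assumption B must be at most a small number $\alpha$. With equal spacing, the required number $nm$ of increments has order $\alpha^{-4}p^{-1}\log(1/p)$. Moving the grid points reduces this to order $\alpha^{-4}p^{-1}\log\log(1/p)$, and no further.

## 5. Conclusion

For small $p$, the grid bias of sorted Monte Carlo can be bounded using only one feature of a Lévy model, the probability of a nonnegative loss. Under Assumption A, Brownian motion is the worst case in order for equal spacing. Under Assumption B, a graded grid replaces $\log(1/p)$ by $\log\log(1/p)$, and a jump diffusion shows that no deterministic grid can do better.

Two limitations remain. Under Assumption A alone, our bounds for the best grid differ by a factor $\sqrt{\log\log(1/p)}$. Also, the constants have not been optimized, and they are too large to certify a particular choice such as $m=4000$.

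## Appendix A: Regularity Conditions

1. Assumption A: $P(Y_1\ge0)\ge\rho$.
2. Assumption B: $P(Y_t\ge0)\ge\rho$ for all $0<t\le1$.

Assumption B implies Assumption A. Every symmetric Lévy process satisfies Assumption B with $\rho=1/2$. Every Lévy process with a Brownian component satisfies it for some $\rho>0$, because $P(Y_t\ge0)$ is then positive and continuous in $t>0$ and tends to $1/2$ as $t\downarrow0$. This covers the Merton and double exponential models used by Jiang and Kou. Their CGMY model satisfies Assumption A for some $\rho>0$, since $Y_1$ has full support.

## Appendix B: Two Counterexamples

**Example 1.** Let $Y_t=B_t-\mu t$, where $B$ is a standard Brownian motion. The variable $M$ is positive and has a continuous law, so there is a VaR-I $x>0$ at any level $p\in(0,1)$. For a fixed grid $G$,
$$P(M(G)>x)\le\sum_{t\in G,\,t>0}P(B_t>\mu t)\to0\qquad(\mu\to\infty).$$
Without Assumption A, every grid therefore has worst-case level error one.

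**Example 2.** Let $Y$ be a Cauchy process with negative drift, so that $P(Y_t>0)=\gamma\in(0,1/2)$ for all $t>0$. By Sparre Andersen's formula (Feller 1971, Section XII.7), $P(M(U_m)\le0)$ is the coefficient of $s^m$ in $(1-s)^{\gamma-1}$, which has order $m^{-\gamma}$. In particular $M>0$ almost surely. At the barrier $x=0$, the probability of a missed crossing thus has order $m^{-\gamma}$, which is larger than $m^{-1/2}$.

## References

Bakshi, G., Panayotov, G. 2010. First-passage probability, jump models, and intra-horizon risk. *Journal of Financial Economics* **95** 20–40.

Bisewski, K., Crommelin, D., Mandjes, M. 2018. Controlling the time discretization bias for the supremum of Brownian motion. *ACM Transactions on Modeling and Computer Simulation* **28**(3).

Bisewski, K., Ivanovs, J. 2020. Zooming-in on a Lévy process: failure to observe threshold exceedance over a dense grid. *Electronic Journal of Probability* **25**. arXiv:1904.06162.

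Broadie, M., Glasserman, P., Kou, S. 1997. A continuity correction for discrete barrier options. *Mathematical Finance* **7** 325–349.

Dia, E. H. A., Lamberton, D. 2011. Continuity correction for barrier options in jump-diffusion models. *SIAM Journal on Financial Mathematics* **2** 866–900.

Erdős, P. 1945. On a lemma of Littlewood and Offord. *Bulletin of the American Mathematical Society* **51** 898–902.

Feller, W. 1971. *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

González Cázares, J., Mijatović, A., Uribe Bravo, G. 2022. Geometrically convergent simulation of the extrema of Lévy processes. *Mathematics of Operations Research* **47**. arXiv:1810.11039.

Jiang, W., Kou, S. Simulating risk measures with estimated relative errors. Manuscript, National University of Singapore.

Li, P., Yau, S.-T. 1986. On the parabolic kernel of the Schrödinger operator. *Acta Mathematica* **156** 153–201.

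O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

---

# E-Companion

## EC.1. Proof of Theorem 1

Fix an arbitrary distribution on $\mathbb R$, and call a variable with this distribution a *step*. For a random variable $H$ and a number $y$, define
$$J(H,y)=P(H+\eta'\le y<H+\eta),$$
where $\eta,\eta'$ are steps and $H,\eta,\eta'$ are independent.

**LEMMA 1.** *Let $k\ge1$ and $H=R+\xi_1+\dots+\xi_{k-1}$, where the $\xi_i$ are steps and all summands are independent. Suppose that $P(H+\eta>y)\le u\le1$.*

*(1) We have $J(H,y)\le I(u)/\sqrt k$.*

*(2) Let $\Sigma$ be the sum of $k$ further independent steps, and suppose that $q=P(\Sigma\ge0)>0$. If also $P(H+\eta+\Sigma>y)\le u$, then $J(H,y)\le5u\sqrt{\log(e/q)/k}$.*

*Proof.* We use the following fact. Let $F\subset F^+$ be events with $P(F)>0$. Let $Z$ be bounded, with $E[e^{\lambda Z}1_{F^+}]\le P(F^+)e^{\lambda^2v/2}$ for all $\lambda>0$. Then
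$$E[Z\mid F]\le\sqrt{2v\log\{P(F^+)/P(F)\}}.\tag{ec.1}$$
Indeed, Jensen's inequality gives $\lambda E[Z\mid F]\le\log\{P(F^+)/P(F)\}+\lambda^2v/2$, and we optimize over $\lambda$.

Write $\xi_k=\eta$ and $\Sigma=\xi_{k+1}+\dots+\xi_{2k}$. Take independent copies $\xi_i'$ of these $2k$ steps and put $\epsilon_i=\operatorname{sign}(\xi_i-\xi_i')\in\{-1,0,1\}$. The $\epsilon_i$ are independent and symmetric. Define
$$Z=\sum_{i=1}^k\epsilon_i,\qquad Z^*=\sum_{i=k+1}^{2k}\epsilon_i,\qquad F=\{H+\xi_k>y\},\qquad \pi=P(F).$$
We may assume that $\pi>0$.

Let $F'=\{H+\xi_k'>y\}$. Exchanging $\xi_k$ and $\xi_k'$, and then using monotonicity, we get
$$2E[1_F\epsilon_k]=E[(1_F-1_{F'})\epsilon_k]=E|1_F-1_{F'}|=2J(H,y).$$
The event $F$ is symmetric in $\xi_1,\dots,\xi_k$. Hence
$$kJ(H,y)=\pi E[Z\mid F].\tag{ec.2}$$
Since $Ee^{\lambda Z}\le e^{\lambda^2k/2}$, we may apply (ec.1) with $F^+$ the whole space. This gives $J(H,y)\le\pi\sqrt{2\log(1/\pi)/k}\le I(u)/\sqrt k$, which is part (1).

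For part (2), let $Q=\{\Sigma\ge0\}$ and $F^+=\{H+\xi_k+\Sigma>y\}$. Then $F\cap Q\subset F^+$ and $P(F\cap Q)=\pi q$. For each $i\le k$, exchanging the pair $(\xi_i,\xi_i')$ with $(\xi_{k+i},\xi_{k+i}')$ preserves the joint law and the event $F^+$, and changes the sign of $\epsilon_i-\epsilon_{k+i}$. Averaging over all $2^k$ sets of exchanges gives
$$E[e^{\lambda(Z-Z^*)}1_{F^+}]=E\Big[1_{F^+}\prod_{i=1}^k\cosh\{\lambda(\epsilon_i-\epsilon_{k+i})\}\Big]\le P(F^+)e^{2k\lambda^2}.$$
The pairs $(1_F,Z)$ and $(1_Q,Z^*)$ are independent. Two applications of (ec.1) therefore give
$$E[Z\mid F]=E[Z-Z^*\mid F\cap Q]+E[Z^*\mid Q]\le\sqrt{8k\log\frac{u}{\pi q}}+\sqrt{2k\log\frac1q}.$$
Finally, $\pi\le u$ and $\pi\sqrt{\log(u/\pi)}\le u/2$. By (ec.2) and the Cauchy–Schwarz inequality,
$$J(H,y)\le u\sqrt{2/k}\,\big(1+3\sqrt{\log(1/q)}\big)\le u\sqrt{20\log(e/q)/k}.\qquad\square$$

**LEMMA 2.** *Let $S_i=S_0+\xi_1+\dots+\xi_i$ for $0\le i\le N$, where the $\xi_i$ are independent steps, independent of $S_0$. Put $W_l=\max_{0\le i\le l}S_i$. Let $\mathcal E$ be the event that $S_0\le x$, $S_N\le x$, $W_N>x$, and no two consecutive $S_i$ both exceed $x$. Then*
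$$P(\mathcal E)\le4J^*,\qquad\text{where }J^*=\sup\{J(W_l,y):0\le l<N,\ y\ge x\}.$$

*Proof.* Let $\mathcal E_j$ be the part of $\mathcal E$ on which there are exactly $j$ exceedances, and call their times $t_1<\dots<t_j$. On $\mathcal E_j$, each entering step $\xi_{t_i}$ is positive and each leaving step $\xi_{t_i+1}$ is negative. It suffices to show that $P(\mathcal E_j)\le2^{2-j}J^*$ for $j\ge1$. At least one of the following two cases applies.

*Case 1: $P(\xi_1<0)\le1/2$.* Delete the leaving steps and list them in order as $\eta_1,\dots,\eta_j$. Put $A_i=\eta_1+\dots+\eta_i$, so that $0=A_0>A_1>\dots>A_j$. The retained steps, kept in order and started from $S_0$, form a walk of $N-j$ steps. Let $W$ be its maximum.

The values of this walk are the numbers $S_t-A_{i(t)}$, where $i(t)$ counts the deleted steps with index at most $t$. If $S_t\le x$, this value is at most $x-A_j$. If $t=t_i$, it equals $S_{t_i+1}-A_i$, which is also at most $x-A_j$. At $t=t_j$ it exceeds $x-A_{j-1}$. Thus
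$$\eta_1,\dots,\eta_j<0,\qquad W+A_j\le x<W+A_{j-1}.\tag{ec.3}$$

The original path can be recovered from $S_0$ and the two lists of steps. Reading forward, take the next step from the deleted list if the current position exceeds $x$, and from the retained list otherwise.

For fixed $(t_1,\dots,t_j)$, the rearrangement is a fixed permutation of the coordinates $\xi_1,\dots,\xi_N$, so it preserves probability. By the recovery rule, the images belonging to different $(t_1,\dots,t_j)$ are disjoint. Hence $P(\mathcal E_j)$ is at most the probability of (ec.3) when $W=W_{N-j}$ and $\eta_1,\dots,\eta_j$ are new independent steps.

The first $j-1$ of these steps are all negative with probability at most $2^{1-j}$. Condition on such values and put $y=x-A_{j-1}\ge x$. A further independent step $\eta$ is nonnegative with probability at least $1/2$. Therefore
$$P(W+\eta_j\le y<W)\le2P(W+\eta_j\le y<W+\eta)\le2J^*.$$
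This proves $P(\mathcal E_j)\le2^{2-j}J^*$.

*Case 2: $P(\xi_1>0)\le1/2$.* Delete the entering steps instead, and use the same notation. Now $A_i\ge0$. If $S_t\le x$, then $S_t-A_{i(t)}\le x$. If $t=t_i$, the value equals $S_{t_i-1}-A_{i-1}\le x$. The shortened walk visits $S_{t_1-1}$, and $S_{t_1-1}+\eta_1>x$. Thus
$$\eta_1,\dots,\eta_j>0,\qquad W\le x<W+\eta_1 .$$

The original path can again be recovered. The endpoint $S_N$ is $S_0$ plus the sum of both lists. Reading backward from it, the step leading to the current position is the last unused deleted step if that position exceeds $x$, and the last unused retained step otherwise.

As in Case 1, and because $P(\eta'\le0)\ge1/2$,
$$P(\mathcal E_j)\le2^{1-j}P(W_{N-j}\le x<W_{N-j}+\eta)\le2^{2-j}J(W_{N-j},x).\qquad\square$$

*Proof of Theorem 1.* Let $\Gamma_j$ be the equally spaced set in $[a,b]$ that contains both endpoints and has spacing $2^{-j}\delta$. By right continuity, $M(\Gamma_j)\uparrow M[a,b]$. Hence
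$$P(M(\Gamma)\le x<M[a,b])=\sum_{j\ge1}P\big(M(\Gamma_{j-1})\le x<M(\Gamma_j)\big).\tag{ec.4}$$

Fix $j$, and put $h=2^{-j}\delta$, $N=(b-a)/h$ and $S_i=Y_{a+ih}$. The steps have the law of $Y_h$. On the $j$-th event in (ec.4), exceedances occur only at odd indices. That event is therefore contained in the event $\mathcal E$ of Lemma 2.

Let $k=\lceil a/h\rceil$. Since $(k-1)h<a$, each $W_l$ is the sum of the first $k-1$ increments of $Y$ of length $h$ and an independent remainder. So Lemma 1 applies with $H=W_l$. For $l<N$, the variable $W_l+\eta$ has the law of $\max_{1\le i\le l+1}Y_{a+ih}$. Thus, for $y\ge x$,
$$P(W_l+\eta>y)\le P(M[a,b]>x).$$
By Lemmas 1(1) and 2, the $j$-th term of (ec.4) is at most $4\cdot2^{-j/2}\sqrt{\delta/a}\,I(P(M[a,b]>x))$. Part (1) follows because $\sum_{j\ge1}2^{-j/2}=1+\sqrt2<5/2$.

In part (2) we have $kh=a$, so $\Sigma$ has the law of $Y_a$. The variable $W_l+\eta+\Sigma$ has the law of $\max_{1\le i\le l+1}Y_{2a+ih}$, and these times lie in $[a,a+b]$. Apply Lemma 1(2) with $u=P(M[a,a+b]>x)$, and sum over $j$ as before. □

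## EC.2. Proof of Theorem 2

Write $p(t)=P(M[0,t]>x)$, so that $p(1)=p$. The first lemma shows that early breaches are unlikely.

**LEMMA 3.** *Under Assumption A, if $p\le\rho/4$, then $p(t)\le8pt/\rho$ for $0<t\le1$.*

*Proof.* Let $N=\lfloor1/t\rfloor$, so that $t\le1/N\le2t$. For $0\le j<N$, consider the event
$$\Big\{M[0,j/N]\le x,\quad Y_{j/N}\ge0,\quad \sup_{0\le s\le1/N}(Y_{j/N+s}-Y_{j/N})>x\Big\}.$$
These events are disjoint, and each implies $M>x$. By independence of increments,
$$p\ge p(1/N)\sum_{j=0}^{N-1}\{P(Y_{j/N}\ge0)-p\}.$$
If $Y_1\ge0$, then $Y_s\ge0$ or $Y_1-Y_s\ge0$. Hence $P(Y_s\ge0)+P(Y_{1-s}\ge0)\ge\rho$. Pairing $j$ with $N-j$ for $j\ge1$, and using $Y_0=0$, we see that the sum is at least $N(\rho/2-p)\ge N\rho/4$. Therefore $p(t)\le p(1/N)\le4p/(N\rho)\le8pt/\rho$. □

The next lemma is used for both lower bounds. Let $B$ be a standard Brownian motion. Write $\phi_s$ for the $N(0,s)$ density and $\bar\Phi$ for the standard normal tail. We use the standard bounds $e^{-z^2}\le\bar\Phi(z)\le\phi_1(z)/z$ for $z\ge2$.

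**LEMMA 4.** *Let $z\ge2$ and $D(z)=[1-2z^{-2},\,1-z^{-2}]$. If a grid $G$ has $k$ points in $D(z)$, then*
$$P\Big(\max_{t\in G}B_t<z<\sup_{t\in D(z)}B_t\Big)\ge\frac{c\,\bar\Phi(z)}{\sqrt{k+1}}.$$

*Proof.* The grid cuts $D(z)$ into at most $k+1$ cells. For a cell $[s,s+d]$, consider the event that $B$ exceeds $z$ inside the cell and stays below $z$ on $[0,s]\cup[s+d,1]$. These events are disjoint, and each is contained in the event of the lemma. Note that $s\ge1/2$ and $z\sqrt d\le1$. The event for the cell occurs if the following three independent events occur.

(a) The path stays below $z$ on $[0,s]$, and $z-B_s\in[\sqrt d,2\sqrt d]$. By reflection, the density of $z-B_s$ on the event of staying below $z$ is
$$\phi_s(z-y)(1-e^{-2zy/s}),\qquad y>0.$$
For $y\in[\sqrt d,2\sqrt d]$, the first factor is at least $\phi_s(z)\ge e^{-2}\phi_1(z)$, and the second is at least $z\sqrt d/2$. So this event has probability at least $c\,\phi_1(z)zd$.

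(b) Within the cell, $B-B_s$ exceeds $2\sqrt d$ and ends at a nonpositive value. By reflection, this has probability $\bar\Phi(4)$.

(c) On $[s+d,1]$, the process $B-B_{s+d}$ stays below $\sqrt d$. The interval has length at most $2z^{-2}$, so this has probability at least $P(|B_1|<z\sqrt{d/2})\ge cz\sqrt d$.

Each cell therefore contributes at least $c\,\phi_1(z)z^2d^{3/2}$. The lengths $d$ sum to $z^{-2}$, so convexity gives $\sum d^{3/2}\ge z^{-3}(k+1)^{-1/2}$. The lemma follows from $\phi_1(z)/z\ge\bar\Phi(z)$. □

*Proof of Theorem 2.* We may assume that $p>0$. Suppose first that $p(t)\le p\min\{1,Kt\}$ for some $K$ and all $t\le1$. Cover $[0,1]$ by $[0,1/m]$ and the windows $[2^i/m,\min\{2^{i+1}/m,1\}]$ with $i\ge0$ and $2^i<m$. All their endpoints belong to $U_m$. Put $w_i=2^{i+1}K/m$. Theorem 1(1) gives
$$P(M(U_m)\le x<M)\le p\min\{1,K/m\}+10\sum_{i\ge0}2^{-i/2}I\big(p\min\{1,w_i\}\big).$$

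For $0<s\le1$,
$$I(sp)\le s\sqrt{1+\log(1/s)}\,I(p)\le2s^{3/4}I(p).$$
Also $2^{-i/2}=\sqrt{2K/m}\;w_i^{-1/2}$. Since $w_{i+1}=2w_i$, the sum $\sum_i\min\{w_i^{-1/2},w_i^{1/4}\}$ is bounded by an absolute constant. Together with $\min\{1,K/m\}\le\sqrt{K/m}$, this yields
$$P(M(U_m)\le x<M)\le C\,I(p)\sqrt{K/m}.\tag{ec.5}$$

For part (1), it is enough to show that $p(t)=O(t)$ as $t\downarrow0$, since a finite $K$ then exists. A jump of absolute size greater than one occurs before time $t$ with probability $O(t)$. Without those jumps, $Y$ is a linear drift plus a martingale whose variance is proportional to $t$. Because $x>0$, Kolmogorov's maximal inequality gives the claim.

For part (2), Lemma 3 allows $K=8/\rho$ in (ec.5). The bound follows because $I(p)\le2p\sqrt{\log(1/p)}$ for $p\le1/e$.

For part (3), we have $p=2\bar\Phi(x)$. The condition $p\le1/25$ gives $x\ge2$, and hence $x^2\ge\log(1/p)$. The grid $U_m$ has at most $m/x^2+1$ points in $D(x)$. Lemma 4 gives $\mathrm{LE}(U_m)\ge c(m/x^2+2)^{-1/2}$, which implies the stated bound. □

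## EC.3. Proofs of Theorem 3 and Theorem 4

*Proof of Theorem 3(1).* If $p>\bar\Phi(2)^4$, take $Y=B$. Lemma 4 gives $\mathrm{LE}(G)\ge c/\sqrt{m+1}$. This suffices, because $\log\log(1/p)$ is bounded in this range. Assume from now on that $p\le\bar\Phi(2)^4$.

*Step 1: the model.* Put $z_i=2^i$, and let $N\ge1$ be the largest integer with $\bar\Phi(z_N)\ge p^{1/4}$. Then $p^{1/4}>\bar\Phi(z_{N+1})\ge\exp(-4^{N+1})$, so
$$N\ge c\log\log(1/p).$$
Choose $x\ge2z_N$ so large that $2\bar\Phi(x)\le p/4$. For $\theta>0$, put
$$\lambda_i=\frac{\theta p}{N\bar\Phi(z_i)},\qquad \lambda=\sum_{i=1}^N\lambda_i\le\theta p^{3/4}.$$
Let $Y$ be $B$ plus an independent compound Poisson process that has jumps $+(x-z_i)$ and $-(x-z_i)$, each at rate $\lambda_i$, for $1\le i\le N$.

*Step 2: the level.* The probability $P(M>x)$ is continuous in $\theta$, because the law of the jumps on $[0,1]$ is continuous in total variation. Splitting according to whether there are zero, one, or at least two positive jumps, we get
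$$P(M>x)\le2\bar\Phi(x)+\sum_{i=1}^N2\lambda_i\bar\Phi(z_i)+\frac{\lambda^2}2\le\frac p4+2\theta p+\frac{\theta^2p^{3/2}}2 .$$
At $\theta=1/4$ this is less than $p$, and $\lambda<1$.

Now increase $\theta$ until $\lambda=1$. If there are at least two positive jumps, no negative jumps, and $B_1>0$, then $Y_1>x$. At this value of $\theta$, therefore,
$$P(M>x)\ge\tfrac12e^{-1}(1-2e^{-1})>1/25\ge p .$$
By continuity we can fix $\theta\ge1/4$ such that $\lambda\le1$ and $P(M>x)=p$. None of these choices depends on $m$ or $G$.

*Step 3: the missed breaches.* The intervals $D(z_i)$ are disjoint subsets of $[1/2,1]$. Let $G$ have $k_i$ points in $D(z_i)$, so that $\sum_ik_i\le m$.

With probability $e^{-2\lambda}\lambda_i/2$, the only jump in $[0,1]$ equals $+(x-z_i)$ and occurs before time $1/2$. If in addition $B$ satisfies the event of Lemma 4 with $z=z_i$, then $M(G)<x<M$. These events are disjoint for different $i$. By Lemma 4 and Jensen's inequality,
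$$\mathrm{LE}(G)\ge\frac cp\sum_{i=1}^N\frac{\lambda_i\bar\Phi(z_i)}{\sqrt{k_i+1}}\ge\frac cN\sum_{i=1}^N\frac1{\sqrt{k_i+1}}\ge\frac c{\sqrt{1+m/N}} .$$
The lower bound on $N$ from Step 1 completes the proof. □

*Proof of Theorem 3(2).* Let $r$, $k$ and $D_i$ be as in Section 3. We have $2\le r\le C\log\log(1/p)$. If $m<2(r+1)$, the claim follows from $\mathrm{LE}\le1$. Otherwise $k\ge2$ and $k>m/\{2(r+1)\}$.

Write $q(t)=P(Y_t\ge0)$. If $1/t$ is an integer and $Y_1\ge0$, then at least one of the $1/t$ consecutive increments of length $t$ is nonnegative. Under either assumption, therefore,
$$q(t)\ge\rho t\qquad\text{whenever $1/t$ is an integer}.\tag{ec.6}$$
We split the event $\{M(G_{p,m})\le x<M\}$ according to the first block in which $Y$ exceeds $x$.

*The first block.* Its spacing is $\delta=1/(2k)$. Cover $[0,1/2]$ by $[0,\delta]$ and the windows $[t,2t]$ for $t=\delta,2\delta,4\delta,\dots,1/4$. By Theorem 1(2), Lemma 3 and (ec.6), the contribution of this block is at most
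$$\frac{8p\delta}\rho+\sum_t50\sqrt{\frac\delta t\log\frac e{\rho t}}\cdot\frac{24pt}\rho\le\frac{C_\rho\,p}{\sqrt k}.$$

*The blocks $2\le i\le r$.* Put $\varepsilon=2^{-i}$ and $s=1-5\varepsilon/2$. If $D_i$ is the first block with an exceedance, then $M[0,s]\le x$. Condition on the path up to time $s$. Apply Theorem 1(2) to the process $Y_{s+\cdot}-Y_s$, with barrier $x-Y_s$ and
$$a=\varepsilon/2,\qquad b=3\varepsilon/2,\qquad \delta=\varepsilon/k .$$
Here $a$ is a multiple of $\delta$ because $k$ is even. Integrating over $\{M[0,s]\le x\}$, we find that the contribution of $D_i$ is at most
$$50\sqrt{2\Lambda/k}\,\big\{p(1-\varepsilon/2)-p(s)\big\},\qquad\text{where }\Lambda=\max_{2\le i\le r}\log\frac e{q(2^{-i-1})}.$$
The term in braces is at most $p(1-2^{-i-1})-p(1-2^{2-i})$. These differences telescope, and their sum over $2\le i\le r$ is at most $3p$. The total contribution of these blocks is thus at most $Cp\sqrt{\Lambda/k}$.

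*The last block.* It starts after time $1/2$, and its spacing is $2^{-r}/k\le1/\{k\log(1/p)\}$. By Theorem 1(1), its contribution is at most
$$10\sqrt{\frac2{k\log(1/p)}}\;I(p)\le\frac{Cp}{\sqrt k}.$$

Adding the three bounds gives $\mathrm{LE}(G_{p,m})\le C_\rho\sqrt{\Lambda r/m}$. Under Assumption B, $\Lambda\le\log(e/\rho)$. Under Assumption A, (ec.6) gives $\Lambda\le\log(e/\rho)+(r+1)\log2$. Both claims follow. □

*Proof of Theorem 4.* The event $V_n\le x$ occurs exactly when fewer than $np$ of the grid maxima exceed $x$. With $w=\mathrm{LE}(G)\sqrt{np}$, its probability is
$$\beta_n(w)=P\big(\mathrm{Binomial}(n,\;p-w\sqrt{p/n})<np\big).$$
The function $\beta_n$ is continuous and nondecreasing on $[0,\sqrt{np}]$. Since $np\to\infty$ and $p\le1/25$, the central limit theorem gives, for each fixed $w\ge0$,
$$\beta_n(w)=1-\bar\Phi\big(w/\sqrt{1-p}\big)+o(1).$$
Let $w_n$ be the supremum of $w$ over the class of models. By monotonicity, $\sup P(V_n\le x)=\beta_n(w_n)$ tends to $1/2$ if and only if $w_n\to0$, and it tends to one if $w_n\to\infty$.

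For equal spacing under Assumption A, Theorem 2 shows that $w_n$ has exact order
$$\min\Big\{\sqrt{np},\ \sqrt{np\log(1/p)/m}\Big\}.$$
This proves part (1). Under Assumption B, Theorem 3(1) bounds $w_n$ below, for every grid, by a constant times the same expression with $\log\log(1/p)$ in place of $\log(1/p)$. Theorem 3(2) gives the matching upper bound for $G_{p,m}$. This proves part (2). □
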